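\documentclass[a4paper]{article}

\usepackage{amsfonts,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\var}{{\rm Var}\,}
\newcommand{\inte}{{\rm int}\,}
\newcommand{\F}{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{The critical moment of random polytopes\\ in arbitrary convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $K_n$ be the convex hull of $n$ independent uniform random points in an arbitrary convex body $K\subset\R^d$, $d\ge3$. We prove that every intrinsic volume of $K_n$, centred and divided by its standard deviation, has an absolute moment of order $2d/(d-2)$ that stays bounded as $n\to\infty$. For the volume the bound is uniform in $K$ and the exponent is best possible: in a circular cone all higher absolute moments tend to infinity. The worst-case probability that the volume deviates from its mean by $\ell$ standard deviations is of order $\ell^{-2d/(d-2)}$. The $p$-th absolute moment of the standardized volume converges to the Gaussian one for every $K$ if and only if $p<2d/(d-2)$. The cone also shows that the Berry--Esseen bound known for all planar convex bodies fails for $d\ge5$. The main tool is an inequality of Tomas--Stein type for the caps of a convex body.
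\end{abstract}

\section{Notation}

Throughout, $d\ge2$ is fixed and $K\subset\R^d$ is a convex body with support function $h_K$. We write $[A]$ for the convex hull and $A^\circ$ for the polar of a set $A$, $\lambda_k$ for $k$-dimensional measure, and $V=\lambda_d$. The intrinsic volumes are $V_1,\dots,V_d=V$, and $f_k(P)$ is the number of $k$-faces of a polytope $P$. On a boundary of class $C^2_+$, $\sigma_j$ is the $j$-th normalized elementary symmetric function of the principal curvatures. For background see \cite{Sch14,SW08}.

Once $s$ is fixed, a \emph{flat} is an affine subspace of dimension $d-s$. It can be written as $E=z+L^\perp$, where $L$ belongs to the Grassmannian $G(d,s)$, with Haar measure $\nu_s$, and $z\in L$. By Kubota's formula, a suitable multiple $\mu$ of $\lambda_s(dz)\nu_s(dL)$ satisfies
\begin{equation}\label{kubota}
V_s(P)=\mu\{E: E\cap P\ne\emptyset\}
\end{equation}
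for all compact convex sets $P$.

For a function, $\|f\|_p$ is the norm in $L^p$ of Lebesgue measure. For a random variable we put
$$\|Y\|_{(p)}=(\E|Y|^p)^{1/p},\qquad Z(Y)=\frac{Y-\E Y}{\sqrt{\var Y}},$$
and $G$ is a standard Gaussian variable.

The relation $f\ll g$ means $f\le cg$, and $f\approx g$ means $f\ll g\ll f$. The positive constants $c$ change from line to line. They may depend on $d$, on the order $p$ of the moment under study, and on the ratio of the circumradius of $K$ to its inradius. We always assume $n\ge n_0$, where $n_0$ has the same dependence. Statements about the volume and the face numbers are affinely invariant, and John's theorem makes the ratio at most $d$. \emph{In those statements neither the constants nor $n_0$ depend on $K$.}

\section{History and results}

Let $V(K)=1$, let $x_1,\dots,x_n$ be independent uniform points of $K$, and let $K_n=[x_1,\dots,x_n]$. The order of the expected missed volume is known for every $K$. The \emph{wet part} $K(t)$ is the union of the caps of $K$ of volume at most $t$. B\'ar\'any and Larman \cite{BL88} (see also \cite{Bar08}) showed that
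\begin{equation}\label{BL1}
N:=\E f_0(K_n)\approx n\,\E(1-V(K_n))\approx nV(K(1/n)),
\end{equation}
and that, for small $t$,
\begin{equation}\label{BL2}
t\,(\log 1/t)^{d-1}\ll V(K(t))\ll t^{\frac2{d+1}}.
\end{equation}

Fluctuations have mostly been studied in two classes of bodies. For $C^2_+$ boundaries, Reitzner \cite{Rei03,Rei05} proved that $\var V(K_n)$ has order $n^{-(d+3)/(d+1)}$. B\'ar\'any, Fodor and V\'{\i}gh \cite{BFV10}, whose paper is our starting point, obtained the same order for all intrinsic volumes by combining Kubota's formula, cap coverings and the Efron--Stein inequality. Central limit theorems for such bodies are proved in \cite{Rei05,Vu06,TTW18,LSY19}. For polytopes $K$, the variance and the asymptotic normality of the volume and the face numbers were treated by B\'ar\'any and Reitzner \cite{BR10a,BR10b}. They also proved that for every $K$ the variances of $V(K_n)$ and $f_k(K_n)$ are at least of order $N/n^2$ and $N$, respectively.

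In the plane no regularity is needed. Pardon \cite{Par11,Par12} proved central limit theorems for the area and the number of vertices uniformly in $K$, and Th\"ale \cite{Th26} recently obtained the uniform Berry--Esseen bound $O(N^{-1/2})$ for both.

Higher moments and tails were taken up by Vu \cite{Vu05}. In smooth bodies he proved a sub-Gaussian tail estimate for the volume at the scale of the standard deviation, and deduced that all standardized moments are bounded. His inequality for general $K$ involves the largest portion of the wet part visible from a single point, and it need not operate at that scale. This leaves the question of how strongly a random polytope is concentrated, relative to its own variance, when nothing is known about $K$.

We show that for $d\ge3$ the concentration of the volume is only polynomial, and we find the exponent. Put
$$p_d=\frac{2d}{d-2}\quad(d\ge3),\qquad p_2=\infty .$$

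\begin{theorem}\label{main}
Let $K\subset\R^d$ be any convex body, and let $p$ be a real number with $2\le p\le p_d$. Then, for $s=1,\dots,d$ and $k=0,\dots,d-1$,
\begin{align}
\E|V_s(K_n)-\E V_s(K_n)|^p&\approx(\var V_s(K_n))^{p/2},\label{mainV}\\
\E|f_k(K_n)-\E f_k(K_n)|^p&\ll N^{p/2}.\label{mainf}
\end{align}
In (\ref{mainf}), and in (\ref{mainV}) for $s=d$, the constants depend only on $d$ and $p$.
\end{theorem}

The endpoint $p=p_d$ is included when $d\ge3$. The obstruction beyond it is already present in a circular cone, where $N\approx n^{(d-2)/d}$. With probability of order $1/n$, a sample point falls within distance $cn^{-2/d}$ of the apex. This one point raises the polytope along the whole lateral surface, and the volume gains about $\sqrt N$ standard deviations.

\begin{theorem}\label{cone}
Let $d\ge3$ and let $K$ be a cone over a $(d-1)$-dimensional ball. Let $Z_n$ be either $Z(V(K_n))$ or $-Z(f_0(K_n))$. There is $c>0$ such that
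$$\Pb(Z_n\ge \ell)\gg n^{-\frac1d}\,\ell^{-\frac{2(d-1)}{d-2}}\qquad\text{for }1\le \ell\le c\,n^{\frac{d-2}{2d}}.$$
\end{theorem}

Together, the two theorems identify the worst case for the volume.

\begin{corollary}\label{cor}
Let $d\ge3$ and $Z_n=Z(V(K_n))$.
\begin{itemize}
\item[(i)] For large $\ell$, $\ \sup_K\sup_{n\ge n_0}\Pb(|Z_n|\ge\ell)\approx\ell^{-p_d}$.
\item[(ii)] If $p>p_d$, then $\E|Z_n|^p\ll N^{(p-p_d)/2}$ for every $K$, and the circular cone attains this order.
\item[(iii)] In the circular cone, the Kolmogorov distances from $Z_n$ and from $Z(f_0(K_n))$ to $G$ are
$$\gg N^{-\frac1{d-2}}(\log N)^{-\frac{d-1}{d-2}}.$$
In particular, they are not $O(N^{-1/2})$ if $d\ge5$.
\end{itemize}
\end{corollary}

For instance, the kurtosis of $V(K_n)$ is bounded for all convex bodies exactly when $d\le4$. The same exponent decides the convergence of moments, but now the endpoint is excluded.

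\begin{theorem}\label{conv}
Let $Z_n=Z(V(K_n))$ and $0<p<p_d$. Then $Z_n\to G$ in distribution and $\E|Z_n|^p\to\E|G|^p$, uniformly over all convex bodies $K\subset\R^d$. If $d\ge3$ and $p\ge p_d$, then $\liminf\E|Z_n|^p>\E|G|^p$ for the circular cone.
\end{theorem}

The order of the variance (Lemma~\ref{variance}) and the convergence in distribution enter as intermediate steps. We know of no published source for them in this generality (the latter is listed as open for $d\ge 3$ in \cite{Th26}), so both are proved here. We do not claim that $p_d$ is optimal for $s<d$, and we do not determine the best uniform Berry--Esseen rate.

As in \cite{Rei03,BFV10}, we study the effect of adding one point $x$. It is bounded by a weighted count of the small caps containing $x$. In a $C^2_+$ body only boundedly many essentially different caps of a given volume contain a point, whereas in a cone most of them may share one. Theorem~\ref{capineq} controls this overlap in $L^p$ for every convex body, and it is the source of the exponent $p_d$.

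\section{Tools}

Let $V(K)=1$ and let the centroid of $K$ be the origin $o$. The diameter and the inradius of $K$ are then $\approx1$. For $u\in S^{d-1}$ and $0<t<1$, let $H(u,t)$ be the half-space $\{\langle x,u\rangle\ge r\}$ for which the cap $C(u,t)=K\cap H(u,t)$ has volume $t$. Denote the base of this cap by $B$, its width $h_K(u)-r$ by $w(u,t)$, and its centroid by $g(u,t)$. Let $b$ be the centroid of $B$.

For fixed $t$ the points $g(u,t)$ form Dupin's surface of centres, which bounds the Ulam floating body of \cite{HSW19}. We recall its classical properties.

\begin{lemma}\label{dupin}
The map $g(\cdot,t)$ parametrizes, by outer normals, the boundary of a $C^2_+$ body $M_t$. The map $g$ is a $C^1$ diffeomorphism of $S^{d-1}\times(0,1)$ onto $\inte K\setminus\{o\}$, and
\begin{equation}\label{dg}
dg=R\,du-\frac{g-b}{t}\,dt,\qquad R=\frac1t\int_B(x-b)\otimes(x-b)\,dx .
\end{equation}
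\end{lemma}

\begin{proof}
For continuous $f$, the integral $\int_Cf$ is a $C^1$ function of $(u,r)$ with differential $\int_Bf(x)(\langle x,du\rangle-dr)\,dx$. The choices $f=1$ and $f=x$ give (\ref{dg}).

Among subsets of $K$ of volume $t$, the cap $C(u,t)$ maximizes the integral of $\langle x,u\rangle$. So $\langle g(u,t),u\rangle$ is the support function of $M_t=[g(S^{d-1},t)]$, and $g$ is its gradient. Since $R$ is positive definite on $u^\perp$, the body $M_t$ is $C^2_+$, and its principal radii are the eigenvalues of $R$. The support function has negative derivative in $t$. It tends to $h_K$ as $t\to0$ and to $0$ as $t\to1$. Thus $g$ is bijective, and its Jacobian $t^{-1}\langle g-b,u\rangle\det R$ is positive.
\end{proof}

We can therefore label caps by their centroids. For $y=g(u,t)$ we write $u(y)$, $t(y)$, $w(y)$, $H(y)$ and $C(y)$. We put $t(o)=1$ and otherwise ignore the point $o$. Then $t$ is continuous on $\inte K$ and $M_\tau=\{y:t(y)\ge\tau\}$.

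Set $\theta=1/(3d+3)$ and
$$D(y)=(K-y)\cap(y-K),\qquad Q(y)=y+\theta D(y).$$
Let $C^*(y)$ be the cap with normal $u(y)$ and width $(2d+4)w(y)$; it may be all of $K$. The next lemma is a version of the standard facts on Macbeath regions \cite{ELR70,BL88}.

\begin{lemma}\label{macbeath}
Let $y,y',z\in\inte K$ and $C=C(y)$.
\begin{itemize}
\item[(i)] $D(y)\subset C-C\subset(d+1)D(y)$ and $y+D(y)/(d+1)\subset C$. Consequently $V(D(y))\approx t(y)$, $C^*(y)\subset y+cD(y)$, and every cap containing $y$ has volume $\gg t(y)$.
\item[(ii)] If $z\in y+\lambda D(y)$, then $D(z)\subset(1+\lambda)D(y)$ and $D(y)\subset c_\lambda\frac{t(y)}{t(z)}D(z)$. If also $\lambda<1$, then $(1-\lambda)D(y)\subset D(z)$.
\item[(iii)] If $y\in Q(y')$, then $Q(y)\subset\inte C(y')$ and
$$C(y')\subset K\cap(y+(2d+3)D(y))\subset C^*(y).$$
\end{itemize}
\end{lemma}

\begin{proof}
(i) If $v\in D(y)$, one of $y\pm v$ lies in $C$. As $y$ is the centroid of $C$, we have $C-C\subset(d+1)(C-y)$. These two facts give the three inclusions. The cap $C^*(y)$ lies in the image of $C$ under the homothety with ratio $2d+4$ centred at a top point of $C$. A cap containing $y$ contains half of $y+D(y)$.

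(ii) Write $z=y+\lambda v$ with $v\in D(y)$. The first and last inclusions follow by convexity from
$$y=\frac{z+\lambda(y-v)}{1+\lambda},\qquad z=(1-\lambda)y+\lambda(y+v).$$
If $D'\subset D$ are $o$-symmetric convex bodies and $h_{D'}(u)=\kappa h_D(u)$, then $V(D')\le d\kappa V(D)$, because the central section of $D$ orthogonal to $u$ is the largest one. Hence $D\subset d\,(V(D)/V(D'))D'$, which gives the remaining inclusion.

(iii) By (ii), $Q(y)\subset y'+\theta(2+\theta)D(y')$ and $D(y')\subset2D(y)$. Now apply (i) to $y'$. For the last inclusion, note that $|\langle v,u(y)\rangle|\le w(y)$ for $v\in D(y)$.
\end{proof}

Fix a constant $\Lambda>1$ such that $\Lambda^{-1}\le t(z)/t(y)\le\Lambda$ whenever $z\in Q(y)$.

Let $\alpha_1\ge\dots\ge\alpha_d$ be the semiaxes of the John ellipsoid of $D(y)$. The \emph{weight} of the cap $C(y)$ for $V_s$ is
$$a(y)=\frac{(\alpha_1\cdots\alpha_{s-1})^2\,\alpha_d^{\,d-s+2}}{\alpha_1\cdots\alpha_d}.$$
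For $s=d$ we have $a(y)\approx t(y)$. If $t(y)\gg1$, then $a(y)\approx1$. If each of $D(y)$ and $D(z)$ lies in a bounded multiple of the other, then $a(y)\approx a(z)$. For $j=0,1,2$ define
$$I_j(t)=t\int_{S^{d-1}}a(g(u,t))^j\,w(u,t)^{-d}\,du .$$

A flat $E$ that meets $\inte K$ and avoids $o$ touches exactly one body $M_t$, at a single point $\pi(E)$. This point maximizes $t$ on $E\cap\inte K$, and $E\subset\pi(E)+u(\pi(E))^\perp$.

\begin{lemma}\label{shape}
\begin{itemize}
\item[(i)] For $t\le1/2$ we have $\lambda_{d-1}(B)\approx t/w$, and $y=g(u,t)$ satisfies $dy\approx t\,w^{-d}\,du\,dt$.
\item[(ii)] For Borel sets $A\subset\{t(y)\le1/2\}$, $\ \mu\{E:\pi(E)\in A\}\approx\int_A a(y)\,dy/t(y)$.
\item[(iii)] If $\lambda\ge1$ and $\lambda t<1$, then $\lambda^{-c}\ll I_j(\lambda t)/I_j(t)\ll\lambda^c$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The complementary cap has width $\gg1$. Projecting from its top point, we see that each section of $C$ parallel to $B$ lies in a homothetic copy of $B$ with bounded ratio. Hence $t\approx w\lambda_{d-1}(B)$. Moreover, by Lemma~\ref{macbeath}(i), $D(y)\cap u^\perp$ agrees up to constant factors with $B-B$, and so with the inertia ellipsoid of $B$.

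The cap lies in a slab of width $w$ and contains a homothetic copy of $K$ with ratio $\gg w$. Thus $\alpha_d\approx w$. Let $\beta_1\ge\dots\ge\beta_{d-1}$ be the semiaxes of the section of the John ellipsoid by $u^\perp$. Then $\beta_i\le\alpha_i$ and $\prod\beta_i\approx t/w\approx\prod_{i<d}\alpha_i$, so $\beta_i\approx\alpha_i$. The eigenvalues of $R$ are therefore $\approx\alpha_i^2/w$, $i<d$. This gives
$$\det R\approx t^2w^{-d-1},\qquad \sigma_{d-s}(y)\approx\frac{w^{d-s}}{(\alpha_s\cdots\alpha_{d-1})^2}\approx\frac{a(y)}{t(y)},$$
where the curvature is that of $\partial M_t$. Since $\langle g-b,u\rangle\approx w$, (i) follows.

(ii) Fix $L\in G(d,s)$. For $u\in S^{d-1}\cap L$, let $z$ be the projection of $g(u,t)$ to $L$. This parametrizes almost all of the projection of $K$, and $\pi(z+L^\perp)=g(u,t)$. By (\ref{dg}), the Jacobian is $t^{-1}\langle g-b,u\rangle$ times the determinant of the compression of $R$ to $L\cap u^\perp$. The mean of this determinant over all $L\ni u$ is $\sigma_{d-s}\det R$. Integrating over the pairs $u\in L$ in the other order shows that the image of $\mu$ under $\pi$ is a constant multiple of $\sigma_{d-s}(y)\,dy$.

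(iii) The cap $C(u,\lambda t)$ contains $C(u,t)$ and lies in a homothetic copy of it with ratio $w(u,\lambda t)/w(u,t)$. This ratio is $\ll\lambda$. For $\lambda t\le1/2$ this follows from (i) and the comparison of sections in its proof; for larger caps use $w\approx1$. So $w$ and all $\alpha_i$ change by factors $\ll\lambda$.
\end{proof}

The following observation will be used for all our lower bounds on increments.

\begin{lemma}\label{wendel}
Let $H$ be a closed half-space with $V(K\cap H)\ll1/n$. Let $A\subset K\setminus H$ be a convex body, symmetric about $\tilde z$, with $V(A)\approx1/n$. If $n/2\le m\le n$, then $\Pb(K_m\cap H=\emptyset,\ \tilde z\in K_m)\gg1$.
\end{lemma}

\begin{proof}
With probability $\gg1$ there is no sample point in $H$ and there are exactly $d+1$ in $A$. By Wendel's formula \cite[Section 8.2]{SW08}, their convex hull contains $\tilde z$ with conditional probability $2^{-d}$.
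\end{proof}

\section{An inequality for caps}

For a measurable function $\varphi\ge0$ on $K$, define
$$T\varphi(x)=\int_K\varphi(y)\,\I(x\in C^*(y))\,\frac{dy}{t(y)},\qquad x\in K .$$
The measure $dy/t(y)$ gives mass $\approx1$ to every $Q(y)$. So $T\varphi(x)$ is a continuous version of the sum of $\varphi$ over those caps of an economic cap covering that contain $x$.

\begin{theorem}\label{capineq}
We have $\|T\varphi\|_2\ll\|\varphi\|_2$. If $p$ is finite, $2\le p\le p_d$, $0<\tau<1$, and $\varphi$ vanishes outside $M_\tau$, then
$$\|T\varphi\|_p\ll\tau^{\frac1p-\frac12}\|\varphi\|_2 .$$
\end{theorem}

For the proof we label caps by vectors $\xi\in\R^d$:
$$\Gamma(\xi)=\{x\in K:h_K(\xi)-\langle x,\xi\rangle\le1\}.$$
Thus $\Gamma(u/w)$ is the cap with normal $u$ and width $w$, and $x\in\Gamma(\xi)$ if and only if $\xi\in(K-x)^\circ$.

The first step is a multidimensional Hilbert inequality, proved in the spirit of the Fej\'er--Riesz argument. Closely related inequalities for Paley--Wiener spaces of convex sets are studied in \cite{BP26,Bam26}.

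\begin{lemma}\label{hilbert}
For $f\ge0$ in $L^2(K)$,
$$\int_{\R^d}\Big(\int_{\Gamma(\xi)}f\Big)^2d\xi\le e^2(2\pi)^d\|f\|_2^2 .$$
\end{lemma}

\begin{proof}
Let $\psi\ge0$ be bounded with compact support, and put
$$\Phi(\zeta)=\zeta^{d/2}\int_{\R^d}\int_Kf(x)\psi(\xi)\,e^{-\zeta(h_K(\xi)-\langle x,\xi\rangle)}\,dx\,d\xi,\qquad {\rm Re}\,\zeta\ge0 .$$
This function is continuous, and holomorphic in the open half-plane. It is $O(|\zeta|^{d/2})$ because $h_K(\xi)\ge\langle x,\xi\rangle$. For imaginary $\zeta$ the integral over $x$ is a dilate of the Fourier transform of $f$, multiplied by $\psi(\xi)$ and a factor of modulus one. Plancherel's theorem gives
$$|\Phi(\zeta)|\le(2\pi)^{d/2}\|f\|_2\|\psi\|_2$$
on the imaginary axis. By the Phragm\'en--Lindel\"of principle the same holds at $\zeta=1$. There the exponential is at least $1/e$ for $x\in\Gamma(\xi)$. Take the supremum over $\psi$ with $\|\psi\|_2=1$.
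\end{proof}

The second step gains a power when only large caps are counted. For a convex body $A\subset\R^k$ let $D_A(y)=(A-y)\cap(y-A)$. Lemma~\ref{macbeath}(i) and (\ref{BL2}) imply that, for all $\delta>0$,
\begin{equation}\label{wet}
\lambda_k\{y\in A:\lambda_k(D_A(y))\le\delta\}\ll\delta^{\frac2{k+1}}\lambda_k(A)^{\frac{k-1}{k+1}} .
\end{equation}
The constant depends only on $k$, and the case $k=1$ is trivial. The point of the next proof is that (\ref{wet}) can be used with $k=d-1$, although the set to be estimated is $d$-dimensional.

\begin{lemma}\label{gain}
Let $0\le\beta\le2/d$ and $\beta<1$. For $x,x'\in\inte K$ let $\Omega=(K-x)^\circ\cap(K-x')^\circ$. Then
$$V\{\xi\in\Omega:V(\Gamma(\xi))\ge\tau\}\ll\tau^{-\beta}V(\Omega)^{1-\beta}.$$
\end{lemma}

\begin{proof}
Let $A=2\Omega$, $\xi\in\Omega$, $\eta\in D_A(\xi)$ and $z\in\Gamma(\xi)$. Then
$$\langle z-x,\xi\pm\eta\rangle\le2,\qquad \langle z-x,\xi\rangle\ge h_K(\xi)-1-\langle x,\xi\rangle\ge-1 .$$
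Hence $|\langle z-x,\eta\rangle|\le3$, that is, $\Gamma(\xi)-x\subset3D_A(\xi)^\circ$. By the Blaschke--Santal\'o inequality, $V(\Gamma(\xi))\ge\tau$ implies $V(D_A(\xi))\ll1/\tau$. It is therefore enough to show that
\begin{equation}\label{half}
V\{\xi\in\tfrac12A:V(D_A(\xi))\le\varepsilon V(A)\}\ll\varepsilon^\beta V(A)\qquad(\varepsilon>0).
\end{equation}

After a linear map, $V(A)=1$ and the diameter of $A$ is bounded in terms of $d$. Since $o\in A$, all coordinates are bounded on $A$. Let $A_r$ be the section of $A$ on which the first coordinate equals $r$, and let $\xi\in\frac12A$ have first coordinate $r$. Both $o$ and $2\xi$ lie in $A$, so $\pm\xi\in D_A(\xi)$. Thus $D_A(\xi)$ contains the double cone over $D_{A_r}(\xi)$ with apices $\pm\xi$, and
$$V(D_A(\xi))\ge\frac{2|r|}{d}\,\lambda_{d-1}(D_{A_r}(\xi)).$$
By (\ref{wet}), the set in (\ref{half}) meets $A_r$ in a set of $(d-1)$-dimensional measure
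$$\ll\min\{1,(\varepsilon/|r|)^{2/d}\}\le(\varepsilon/|r|)^\beta .$$
As $\beta<1$, integration over $r$ proves (\ref{half}).
\end{proof}

We combine the two lemmas by the scheme of the Tomas--Stein restriction theorem \cite{Tom75}. It is worth noting that $p_d$ is also the exponent in Strichartz's estimate for the light cone in $\R^d$ \cite{Str77}.

\begin{proof}[Proof of Theorem~\ref{capineq}]
Let $\beta=1-2/p$, so that Lemma~\ref{gain} applies, and let $q=2/(1+\beta)$ be the exponent conjugate to $p$. Write $\omega(x,x')=V(\Omega)$. For $f\ge0$ we have $f=(f^{q/2})^{1-\beta}(f^q)^\beta$. Expand the square, then use Lemma~\ref{gain} and H\"older's inequality:
\begin{align*}
\int_{V(\Gamma(\xi))\ge\tau}\Big(\int_{\Gamma(\xi)}f\Big)^2d\xi
&\ll\tau^{-\beta}\iint f(x)f(x')\,\omega(x,x')^{1-\beta}\,dx\,dx'\\
&\le\tau^{-\beta}\Big(\iint f(x)^{\frac q2}f(x')^{\frac q2}\omega\,dx\,dx'\Big)^{1-\beta}\Big(\int f^q\Big)^{2\beta}.
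\end{align*}
The last double integral is the left side of Lemma~\ref{hilbert} for the function $f^{q/2}$. So the whole expression is $\ll\tau^{-\beta}\|f\|_q^2$.

The adjoint of $T$ is $T^*f(y)=t(y)^{-1}\int_{C^*(y)}f$. We have $C^*(y)=\Gamma(\xi)$ for $\xi=u(y)/((2d+4)w(y))$, and $y\mapsto\xi$ is injective. Where $t(y)\le1/2$, Lemma~\ref{shape}(i) and $dt=\lambda_{d-1}(B)\,dw$ give
$$dy\approx t^2w^{-d-1}\,du\,dw\approx t^2\,d\xi .$$
Where $t(y)>1/2$, we simply use $T^*f\le2\|f\|_q$. Therefore $\int_{M_\tau}(T^*f)^2\ll\tau^{-\beta}\|f\|_q^2$, and the second assertion follows by duality. For the first, take $p=2$ and let $\tau\to0$.
\end{proof}

\section{Proof of Theorem~\ref{main}}

Write $I_j=I_j(1/n)$ and $\Delta_x(P)=V_s([P,x])-V_s(P)$. Define
$$\varphi_n(y)=a(y)\,e^{-c_pnt(y)}\,\I\big(t(y)\ge1/(\Lambda n)\big),$$
where $c_p>0$ is a sufficiently small constant. Lemma~\ref{shape}(i) and (iii) give
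\begin{equation}\label{phi}
\|\varphi_n\|_1\ll I_1/n,\qquad\|\varphi_n\|_2^2\ll I_2/n .
\end{equation}
Here the region $t(y)>1/2$ contributes an exponentially small amount, while $I_j\gg n^{-c}$.

\begin{lemma}\label{increment}
Let $1\le p<\infty$, $n/2\le m\le n$ and $X=\{x_1,\dots,x_m\}$. Let $P\subset K$ be a random compact convex set containing $X\cap M_{1/(\Lambda^2n)}$. Then, for $x\in\inte K$,
$$\|\Delta_x(P)\|_{(p)}\ll T\varphi_n(x),\qquad \E(V_s(K)-V_s(P))\ll I_1 .$$
The first bound also holds for $f_k([K_m,x])-f_k(K_m)$, with $a$ replaced by $1$.
\end{lemma}

\begin{proof}
Let $\mathcal E(y)$ be the set of flats that meet $K$ and lie in $H(y')$ for some $y'$ with $y\in Q(y')$. We first show that
\begin{equation}\label{flats}
\mu(\mathcal E(y))\ll a(y).
\end{equation}
This is clear if $t(y)\gg1$, so let $t(y)$ be small. Let $E'$ be the image of $E\in\mathcal E(y)$ under the homothety with centre $y$ and ratio $\theta/(2d+3)$. This map multiplies $\mu$ by a constant. By Lemma~\ref{macbeath}(iii), $E'$ meets $Q(y)\subset H(y')$. It is parallel to $\partial H(y')$, so it lies in $H(y')$. Hence $z=\pi(E')$ satisfies
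$$z\in C(y')\subset y+(2d+3)D(y),\qquad t(z)\ge t(y)/\Lambda .$$
Such points $z$ fill a set of volume $\ll t(y)$. By Lemma~\ref{macbeath}(ii) they satisfy $t(z)\approx t(y)$ and $a(z)\approx a(y)$. Now Lemma~\ref{shape}(ii) gives (\ref{flats}).

Let $\chi(y)$ be the indicator of the condition
$$t(y)\ge\frac1{\Lambda n}\quad\text{and}\quad\Big(t(y)\le\frac\Lambda n\ \text{ or }\ Q(y)\cap X=\emptyset\Big).$$
Let $E$ meet $\inte K$ and miss $P$. Some closed half-space with $E$ in its boundary misses $P$. If $E$ meets $[P,x]$, this half-space contains $x$. If it cuts off volume less than $1/n$, replace it by the parallel half-space cutting off volume $1/n$. Call the result $H(y')$.

For every $y\in Q(y')$ we now have $E\in\mathcal E(y)$ and $\chi(y)=1$, by Lemma~\ref{macbeath}(iii) and the assumption on $P$. If $E$ meets $[P,x]$, then also $x\in C^*(y)$. Since $\int_{Q(y')}dy/t(y)\approx1$, integration over $E$ with (\ref{kubota}) and (\ref{flats}) yields
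$$\Delta_x(P)\ll T(a\chi)(x),\qquad V_s(K)-V_s(P)\ll\int a(y)\chi(y)\frac{dy}{t(y)} .$$
Because $\Pb(Q(y)\cap X=\emptyset)\le e^{-cnt(y)}$, we have $\|a(y)\chi(y)\|_{(p)}\ll\varphi_n(y)$. Minkowski's inequality and (\ref{phi}) give the two bounds.

Almost surely $K_m$ is simplicial and $x$ lies on none of its facet hyperplanes. The change in $f_k$ is then at most a constant times the number of facets visible from $x$. Such a facet determines a cap that contains $x$ and the $d$ vertices of the facet, and has no sample point in its interior. The same averaging bounds the number of these facets by $cT(\chi\nu^d)(x)$, where $\nu(y)$ is the number of sample points in $C^*(y)$. For $t(y)\ge1/(\Lambda n)$ we have $\|\nu(y)^d\|_{(2p)}\ll(nt(y))^d$, and the exponential factor absorbs this.
\end{proof}

\begin{lemma}\label{variance}
We have $V_s(K)-\E V_s(K_n)\approx I_1$, $\var V_s(K_n)\approx I_2$ and $N\approx I_0$. In particular, $\var V(K_n)\approx N/n^2$.
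\end{lemma}

\begin{proof}
Let $S=\{z:1/n\le t(z)\le2/n\}$. A flat $E$ with $\pi(E)\in S$ misses $K_n$ with probability $\gg1$. Lemmas~\ref{shape} and \ref{increment} therefore give the first assertion. For $s=d$ we have $I_j\approx I_0/n^j$, so (\ref{BL1}) gives $N\approx I_0$.

The Efron--Stein inequality \cite{ES81}, Lemma~\ref{increment}, Theorem~\ref{capineq} and (\ref{phi}) give
$$\var V_s(K_n)\ll n\|T\varphi_n\|_2^2\ll I_2 .$$

For the lower bound put $\psi(x)=\E\Delta_x(K_{n-1})$. The first-order terms of the Hoeffding decomposition show that
$$\var V_s(K_n)\ge n\,\var\E(V_s(K_n)\mid x_1)=n(\|\psi\|_2^2-\|\psi\|_1^2).$$
Since $V(C^*(y))\ll t(y)$, we have $\|\psi\|_1\ll\|\varphi_n\|_1$. By the Cauchy--Schwarz inequality, (\ref{BL1}) and (\ref{BL2}),
$$\|\psi\|_1^2\ll I_0I_2/n^2\ll n^{-\frac2{d+1}}I_2/n .$$
It remains to prove that $\|\psi\|_2^2\gg I_2/n$.

For $z\in S$ write $u=u(z)$, and let
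$$Q^+(z)=\{x\in Q(z):\langle x-z,u\rangle\ge\tfrac\theta2h_{D(z)}(u)\}.$$
This set has volume $\approx1/n$. For $x\in Q^+(z)$ apply Lemma~\ref{wendel} to
$$H=\{v:\langle v-z,u\rangle\ge0\},\qquad\tilde z=2z-x,\qquad A=\tilde z+\tfrac\theta4D(z).$$
With probability $\gg1$, the polytope $K_{n-1}$ misses $H$ and $z\in[K_{n-1},x]$. In that case every flat with $\pi(E)=z$ meets $[K_{n-1},x]$ but not $K_{n-1}$. Hence
$$\psi(x)\gg\int_S\I(x\in Q^+(z))\,a(z)\frac{dz}{t(z)} .$$
Let $S'=\{x:1/(\Lambda n)\le t(x)\le2\Lambda/n\}$. It follows that $\int_{S'}\psi a\gg\int_Sa^2\approx I_2/n$, while $\int_{S'}a^2\ll I_2/n$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

We can now prove Theorem~\ref{main}. Let $F=V_s(K_n)$, let $K^{(i)}$ be the convex hull of the sample without $x_i$, and put $Y_i=\Delta_{x_i}(K^{(i)})$. With $\F_i$ generated by $x_1,\dots,x_i$, the martingale differences of $F$ are
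$$d_i=\E(Y_i\mid\F_i)-\E(Y_i\mid\F_{i-1}).$$
By Lemma~\ref{increment}, $\E|d_i|^p\ll\|T\varphi_n\|_p^p$. Moreover,
$$\E(d_i^2\mid\F_{i-1})\le\E\Big(\int_K\Delta_x(K^{(i)})^2\,dx\ \Big|\ \F_{i-1}\Big),$$
so the inequalities of Jensen and Minkowski give $\|\E(d_i^2\mid\F_{i-1})\|_{(p/2)}\ll\|T\varphi_n\|_2^2$. The Burkholder--Rosenthal inequality \cite[Theorem 2.12]{HH80} states that
$$\E|F-\E F|^p\ll\E\Big(\sum_i\E(d_i^2\mid\F_{i-1})\Big)^{p/2}+\sum_i\E|d_i|^p .$$
The right side is thus
$$\ll\big(n\|T\varphi_n\|_2^2\big)^{p/2}+n\|T\varphi_n\|_p^p .$$
By Theorem~\ref{capineq} with $\tau=1/(\Lambda n)$, both terms are $\ll(n\|\varphi_n\|_2^2)^{p/2}\ll I_2^{p/2}$. Lemma~\ref{variance} gives the upper bound in (\ref{mainV}), and the lower bound is Jensen's inequality. For $F=f_k(K_n)$ the same argument, with $a$ replaced by $1$, gives the bound $I_0^{p/2}\approx N^{p/2}$. \qed

\section{Proofs of Theorem~\ref{cone} and Corollary~\ref{cor}}

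Write $x=(x',x_d)$ and let $K=\{x:\|x'\|\le x_d\le1\}$, $d\ge3$. Its volume is a constant, so we need not normalize it. For $e\in S^{d-2}$ let
$$\psi_e(x)=x_d-\langle x',e\rangle,$$
and let $x_\perp$ be the component of $x'$ orthogonal to $e$. In the volume preserving coordinates $(x_d,\psi_e,x_\perp)$ the cone is given by
\begin{equation}\label{coords}
0\le x_d\le1,\qquad\|x_\perp\|^2\le\psi_e(2x_d-\psi_e).
\end{equation}

We first find the order of $N$. By (\ref{coords}), the cap $\{\psi_e\le h\}$ has volume $\ll h^{d/2}$. The union of these caps over $e$ has volume $\approx h$, so $V(K(t))\gg t^{2/d}$. Conversely, let $x\in\inte K$ and $\rho=\min(x_d,1-x_d)$. Then $D(x)$ contains $\pm\rho x/x_d$, as well as $D_A(x)$ for the horizontal section $A$ through $x$. As in the proof of Lemma~\ref{gain}, (\ref{wet}) gives
$$V(K(t))\ll\int_0^1(t/\rho)^{2/d}\,dx_d\ll t^{2/d}.$$
Thus $N\approx n^{(d-2)/d}$. Put
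$$h=n^{-2/d},\qquad\varsigma=h^{(d+2)/4}\approx\sqrt N/n .$$
Let $F$ be the functional $V$ or the functional $-f_0/n$. The estimates of Section~5 give
\begin{equation}\label{scale}
\var F(K_{n-1})+\var F(K_n)\ll\varsigma^2,\qquad|\E F(K_n)-\E F(K_{n-1})|\ll\varsigma .
\end{equation}

Next we describe points that have a large effect. For $h\le r\le\sqrt h$ let
$$W_r=\{x\in K:x_d\le r,\ x_d-\|x'\|\le h/200\},\qquad V(W_r)\approx hr^{d-1}.$$
Fix $x\in W_r$ and write $x'=\|x'\|e_0$. Then $\psi_e(x)\le h/100$ whenever $\|e-e_0\|\le\frac1{10}\sqrt{h/r}$. Consider the set
$$U=\Big\{z:\ \tfrac14\le z_d\le\tfrac13,\ \ h\le z_d-\|z'\|\le2h,\ \ \Big\|\frac{z'}{\|z'\|}-e_0\Big\|\le\tfrac1{10}\sqrt{h/r}\Big\}.$$
Its volume is $J\approx h(h/r)^{(d-2)/2}$. We claim that
\begin{equation}\label{covered}
\Pb(z\in[K_m,x]\setminus K_m)\gg1\qquad\text{for }z\in U,\ m\in\{n-2,n-1\}.
\end{equation}
Use the coordinates (\ref{coords}) with $e=z'/\|z'\|$. Then $z_\perp=0$ and $h\le\psi_e(z)\le2h$. The point $\tilde z=2z-x$ satisfies
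$$\tfrac13\le\tilde z_d\le\tfrac23,\qquad\psi_e(z)+0.99h\le\psi_e(\tilde z)\le4h,\qquad\|\tilde z_\perp\|=\|x_\perp\|\le\sqrt h/10 .$$
Let
$$A=\tilde z+\{v:|v_d|\le\tfrac1{12},\ |\psi_e(v)|\le h/2,\ \|v_\perp\|\le\sqrt h/10\}.$$
By (\ref{coords}), $A\subset K$ for large $n$. It has volume $\approx h^{d/2}=1/n$ and misses $H=\{\psi_e\le\psi_e(z)\}$. Since $z\in H$ is the midpoint of $x$ and $\tilde z$, Lemma~\ref{wendel} proves (\ref{covered}).

We deduce that, for some constant $c_1>0$,
\begin{equation}\label{jump}
\Pb\big(F([K_{n-1},x])-F(K_{n-1})\ge c_1J-1/n\big)\ge c_1\qquad(x\in W_r).
\end{equation}
For the volume, the part of $U$ lying in $[K_{n-1},x]\setminus K_{n-1}$ has volume at most $J$ and expected volume $\gg J$. This gives (\ref{jump}). For $f_0$, count the vertices of $K_{n-1}$ that lie in $U$ and are not vertices of $[K_{n-1},x]$. By (\ref{covered}) with $m=n-2$, their expected number is $\gg nJ\gg1$. They are among the sample points in $U$, so the second moment of their number is $\ll(nJ)^2$. The Paley--Zygmund inequality gives (\ref{jump}), as only one new vertex can appear.

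Let $\mathcal B_i$ be the event that $x_i$ is the only sample point in $W_r$, and that
$$F(K_n)-F(K^{(i)})\ge c_1J-1/n,\qquad F(K^{(i)})\ge\E F(K_{n-1})-c_2\varsigma .$$
The events $\mathcal B_i$ are disjoint. We have $nV(W_r)\ll n^{-1/d}$. So for a large constant $c_2$, (\ref{scale}), (\ref{jump}) and Chebyshev's inequality give $\Pb(\mathcal B_i)\gg V(W_r)$. On $\mathcal B_i$,
$$F(K_n)-\E F(K_n)\ge c_1J-c_3\varsigma,\qquad\text{where }J/\varsigma\approx(\sqrt h/r)^{(d-2)/2}.$$
Given $\ell\ge1$, choose $r=c_4\sqrt h\,\ell^{-2/(d-2)}$ with $c_4$ small. Then $Z_n\ge\ell$ on each $\mathcal B_i$. The requirement $r\ge h$ holds for $\ell\le cn^{(d-2)/(2d)}$. Therefore
$$\Pb(Z_n\ge\ell)\gg nhr^{d-1}\approx n^{-1/d}\,\ell^{-2(d-1)/(d-2)},$$
which is Theorem~\ref{cone}. \qed

\begin{proof}[Proof of Corollary~\ref{cor}]
At the end of the range, $\ell_n=cn^{(d-2)/(2d)}\approx\sqrt N$, Theorem~\ref{cone} reads
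\begin{equation}\label{top}
\Pb(Z_n\ge\ell_n)\gg1/n\approx\ell_n^{-p_d}.
\end{equation}
This gives the lower bounds in (i) and (ii). The upper bound in (i) follows from Theorem~\ref{main} and Markov's inequality. For (iii), take $\ell=\sqrt{2\log n}$ in Theorem~\ref{cone} and note that $\Pb(G\ge\ell)\le1/n$.

It remains to prove the upper bound in (ii), for an arbitrary $K$ of volume one. Since $V(K_n)\le1$, Lemma~\ref{variance} gives $Z_n\le c\sqrt N$. Theorem~\ref{main} then gives $\E(Z_n)_+^p\ll N^{(p-p_d)/2}$.

For the negative part, let $F=V(K_n)$, and let $F_i'$ be the volume after $x_i$ is replaced by an independent copy $x_i'$. By \cite[Theorem 2]{BBLM05}, for every finite $p\ge2$,
$$\|(F-\E F)_-\|_{(p)}^2\ll\Big\|\sum_i\E\big((F_i'-F)_+^2\mid x_1,\dots,x_n\big)\Big\|_{(p/2)} .$$
As $F_i'-F\le\Delta_{x_i'}(K_n)$, Lemma~\ref{increment} bounds the right side by $cn\|T\varphi_n\|_2^2\ll\var F$. Hence $\E(Z_n)_-^p\ll1$.
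\end{proof}

\section{Proof of Theorem~\ref{conv}}

In this section $s=d$ and $V(K)=1$. To obtain uniformity we let $K$ vary with $n$. We approximate the volume by a sum of locally dependent terms. The first step shows that points very close to the boundary contribute little to the variance; it uses Widman's hole-filling device.

\begin{lemma}\label{hole}
For $0<\varepsilon<1$, $\ \int_{t(x)<\varepsilon/n}(T\varphi_n)^2\,dx\ll\varepsilon^c\|\varphi_n\|_2^2$.
\end{lemma}

\begin{proof}
Let $\Psi(r)$ be the integral of $(T\varphi_n)^2$ over $\{t(x)<r\}$. Take $r<1/(\Lambda n)$ and put $S=\{z:r/\Lambda\le t(z)\le\Lambda r\}$.

Suppose that $t(x)<r/\Lambda$, $\varphi_n(y)>0$ and $x\in C^*(y)$. The segment $[x,y]$ contains a point $z_0$ with $t(z_0)=r$. Since $y\in\inte M_r$, the point $x$ lies beyond the tangent hyperplane of $M_r$ at $z_0$. Thus $x\in C(z_0)\subset C^*(z)$ for all $z\in Q(z_0)$. Also $z_0\in C^*(y)$, so at least half of $Q(z_0)$ lies in $C^*(y)$. As $Q(z_0)\subset S$, we get
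$$\int_S\I(x\in C^*(z))\,\I(z\in C^*(y))\,\frac{dz}{t(z)}\gg1 .$$
Hence $T\varphi_n\ll T(\I_ST\varphi_n)$ on $\{t(x)<r/\Lambda\}$. Theorem~\ref{capineq} gives
$$\Psi(r/\Lambda)\ll\Psi(\Lambda r)-\Psi(r/\Lambda),$$
that is, $\Psi(r/\Lambda)\le(1-c)\Psi(\Lambda r)$. Iterate this, starting from $\Psi\ll\|\varphi_n\|_2^2$.
\end{proof}

Fix parameters $0<\delta<\varepsilon<\Lambda^{-2}$ and $m>1$, and let $n$ be large in terms of them. For a finite set $X\subset K$ define
$$P_0=[X\cap M_{\delta/n}],\qquad P_1=[P_0\cup M_{m/n}],\qquad F'(X)=V(P_1).$$
Lemma~\ref{macbeath} has the following consequence, for any $\gamma>0$.
\begin{itemize}
\item[($*$)] If a cap of volume at most $m/n$ contains a point $z$ with $t(z)\ge\gamma/n$, then $t(z)\ll m/n$ and the cap lies in $z+c(m/\gamma)D(z)$.
\end{itemize}

\begin{lemma}\label{trunc}
For every $\eta>0$ the parameters can be chosen, depending only on $\eta$ and $d$, so that for large $n$
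$$\var\big(V(K_n)-F'(\{x_1,\dots,x_n\})\big)\le\eta\,\var V(K_n).$$
\end{lemma}

\begin{proof}
Let $X=\{x_1,\dots,x_{n-1}\}$, and let $R_x$ be the difference between the increments of the two functionals when $x$ is added to $X$. By the Efron--Stein inequality, the variance in question is at most $n\int_K\E R_x^2\,dx$. Lemma~\ref{increment} applies to both $K_{n-1}$ and $P_1$, so $\|R_x\|_{(4)}\ll T\varphi_n(x)$. By Lemma~\ref{hole}, the points with $t(x)<\varepsilon/n$ contribute $\ll\varepsilon^cI_2$.

Let $t(x)\ge\varepsilon/n$. We claim that $R_x=0$ if every closed half-space that contains $x$ and misses $P_0$ also misses $X$ and $M_{m/n}$. Indeed, let $P$ be $K_{n-1}$ or $P_1$. A point of $[P_0,x]\setminus P_0$ lies in such a half-space, so it is not in $P$. For $y\in P$, the segment $[x,y]$ must meet $P_0$, since otherwise it would lie in such a half-space. So $[P,x]=[P_0,x]\cup P$. Hence $[P,x]\setminus P=[P_0,x]\setminus P_0$ for both choices of $P$, which proves the claim.

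By Lemma~\ref{macbeath}(i), a half-space meeting $M_{m/n}$ cuts off volume at least $c_1m/n$, where $0<c_1\le1$. So $R_x\ne0$ implies one of the following two events.

\emph{A cap of volume at least $c_1m/n$ contains $x$ and misses $P_0$.} The averaging in Lemma~\ref{increment} shows that then
$$\int_{t(y)\ge cm/n}\I(x\in C^*(y))\,\I(Q(y)\cap X=\emptyset)\,\frac{dy}{t(y)}\gg1 .$$
By Lemma~\ref{macbeath}, the points $y$ with $x\in C^*(y)$ and $\tau\le t(y)\le2\tau$ lie in $x+c(\tau/t(x))D(x)$. This set has volume $\ll\tau(n\tau/\varepsilon)^{d-1}$. Taking expectations and summing over dyadic $\tau$, we find that the event has probability $\ll\varepsilon^{1-d}e^{-cm}$.

\emph{A cap of volume at most $m/n$ contains $x$ and a point of $X\setminus M_{\delta/n}$.} By ($*$), this point lies in the convex set $A=K\cap(x+c(m/\varepsilon)D(x))$, and $V(A)\ll(m/\varepsilon)^dm/n$. If $z\in\kappa x+(1-\kappa)A$, then $D(z)\supset\kappa D(x)$, so $t(z)\gg\kappa^d\varepsilon/n$. Hence the part of $A$ outside $M_{\delta/n}$ has volume $\ll(\delta/\varepsilon)^{1/d}V(A)$. The event has probability $\ll m(m/\varepsilon)^d(\delta/\varepsilon)^{1/d}$.

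By the Cauchy--Schwarz inequality, $\E R_x^2\ll(T\varphi_n(x))^2\,\Pb(R_x\ne0)^{1/2}$. Recall that $n\|T\varphi_n\|_2^2\ll I_2\approx\var V(K_n)$. It is now enough to choose first $\varepsilon$ small, then $m$ large, and finally $\delta$ small.
\end{proof}

We now show that $F'$ is approximately normal. In this step the constants may depend on $\delta$ and $m$. Let $\Sigma=M_{\delta/n}\setminus M_{m/n}$. Then $F'$ depends only on the sample points in $\Sigma$, and $V(\Sigma)\ll N/n\to0$. The binomial law with parameters $n$ and $V(\Sigma)$ is within $V(\Sigma)$ of the Poisson law of the same mean in total variation \cite{BH84}. Up to an error $o(1)$ in total variation, we may therefore evaluate $F'$ on a Poisson process of intensity $n$.

Choose a maximal family of points $y_i\in\Sigma$ with pairwise disjoint sets $Q(y_i)$. By Lemma~\ref{shape} it has $\ll N$ members. By Lemma~\ref{macbeath}(ii), $\Sigma$ can be partitioned into Borel sets $\Sigma_i\subset y_i+cD(y_i)$. Then
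$$F'=V(M_{m/n})+\sum_iV(P_1\cap\Sigma_i),\qquad V(\Sigma_i)\ll1/n .$$
A point $z\in\Sigma_i$ is outside $P_1$ exactly when it lies in a cap that misses $M_{m/n}$ and the sample points in $\Sigma$. A cap missing $M_{m/n}$ has volume at most $m/n$. By ($*$), the $i$-th term thus depends only on the process in $\Sigma\cap(y_i+cD(y_i))$. If these sets meet for $i$ and $j$, then Lemma~\ref{macbeath}(ii) gives $Q(y_j)\subset y_i+cD(y_i)$. Comparing volumes, we see that the terms have a dependency graph of bounded degree.

For centred variables $Y_i$ with such a graph and $\tau^2=\var\sum Y_i$, the Wasserstein distance between $\tau^{-1}\sum Y_i$ and $G$ is
$$\ll\tau^{-3}\sum\E|Y_i|^3+\tau^{-2}\Big(\sum\E Y_i^4\Big)^{1/2}$$
by \cite[Theorem 3.6]{Ros11}. Let $Y_i$ be the centred $i$-th term divided by $\sqrt{\var V(K_n)}$. Then $|Y_i|\ll N^{-1/2}$ and $\tau\ll1$. So the distance between $\sum Y_i$ and $\tau G$ is
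$$\ll\min\{\tau,\tau^{-2}N^{-1/2}\}\le N^{-1/6}.$$
By (\ref{BL1}) and (\ref{BL2}), $N\to\infty$ uniformly in $K$.

Since $\eta$ in Lemma~\ref{trunc} is arbitrary, the Prokhorov distance from the law of $Z_n$ to the family of all normal laws, degenerate ones included, tends to zero. This family is closed under weak convergence. The sequence $Z_n$ is tight, and each of its limit laws is therefore normal. By Theorem~\ref{main}, $|Z_n|^p$ is uniformly integrable for every $p<p_d$, in particular for $p=2$. Every limit law thus has mean $0$ and variance $1$. This proves that $Z_n\to G$ and $\E|Z_n|^p\to\E|G|^p$ for $p<p_d$.

Finally, let $K$ be the circular cone and $p\ge p_d$. By (\ref{top}), $\E(|Z_n|^p\,\I(Z_n\ge\ell_n))\ge c$, where $\ell_n\to\infty$. Together with the convergence in distribution this gives $\liminf\E|Z_n|^p\ge\E|G|^p+c$. \qed

\end{document}
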